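# Energy-constrained squashed entanglement is the PPT and non-entangling cost of single-mode phase-insensitive Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-constrained squashed entanglement of a quantum channel was introduced as an upper bound on its two-way assisted capacities. We show that, for single-mode phase-insensitive bosonic Gaussian channels, it is the exact rate of the reverse task. It equals the rate of maximal entanglement needed to simulate parallel uses of the channel with vanishing error, on inputs of bounded total photon number, when either positive-partial-transpose (PPT) or non-entangling operations are free. We prove the corresponding equality for every entangled two-mode squeezed thermal state, and we prove a strong converse in both settings. We also give an explicit formula for the common value at every energy and noise level. For the pure-loss channel with transmissivity $\eta$ and $N$ photons per use, it is $g((1+\eta)N/2)-g((1-\eta)N/2)$, where $g$ is the thermal entropy. The proof reduces entanglement dilution to an extremal problem for polynomials and matches its solution with a sequence of Gaussian extensions.

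## I. Introduction

Optical links are lossy and noisy, and their transmitters have limited power. Two questions describe the value of such a link as a quantum resource. The first is how much entanglement or secret key can be extracted from it. The second is how much entanglement is needed to replace it.

The squashed entanglement [1] entered this subject through the first question. Takeoka, Guha, and Wilde used it to bound two-way assisted capacities [2], and Goodenough, Elkouss, and Wehner improved the bounds for noisy Gaussian channels [3]. Davis, Shirokov, and Wilde developed the energy-constrained theory and improved the thermal-channel bound again [4]. Each of these bounds comes from a particular squashing channel. De Palma evaluated the squashed entanglement of the noiseless attenuator and amplifier without an energy constraint [8]. He conjectured the value for the corresponding finite-energy states and raised the noisy case as a next step; see also [9].

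The energy-constrained two-way capacities of the pure-loss channel are now known, and they are strictly below the squashed-entanglement bounds of [2,4]; see [5,6]. The photon-number-sector method of [5] also gives better bounds for noisy channels [7]. This leaves open whether the energy-constrained squashed entanglement is the exact rate of any task.

For the second question, the answer depends on the free operations. Under local operations and classical communication (LOCC), the entanglement cost of Gaussian states was determined recently [10]. Under PPT operations, the *zero-error* cost is known for Gaussian states [11] and for single-mode Gaussian channels without an energy constraint [12]. With vanishing error, the PPT and non-entangling costs can exceed the regularized relative entropy of entanglement [13], and they are hard to evaluate.

In this paper, we evaluate both vanishing-error costs for two-mode squeezed thermal states. We also evaluate them for parallel simulation of single-mode phase-insensitive Gaussian channels under a cap on the total input photon number. In each case, both costs equal the squashed entanglement, and we give an explicit formula for it. One special case confirms the finite-energy value conjectured in [8].

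The closest earlier link between squashed entanglement and partial transposition is due to Lami [14], who proved that squashed entanglement bounds the PPT distillable entanglement in finite dimensions. Our Lemma 5 is a variant of his contraction lemma. He also found a Werner state whose squashed entanglement is below its regularized Rains bound, and hence below both costs. The equality proved here therefore fails for general states.

Section II fixes the definitions, and Section III states the results. Section IV constructs the Gaussian extensions. Section V translates the problem into one about polynomials, which Section VI solves. Sections VII and VIII prove the theorems for states and channels, and Section IX concludes.

## II. Background

### A. Gaussian States and Channels

All logarithms are natural, and $g(x)=(x+1)\ln(x+1)-x\ln x$.

A *squeezed thermal state* $\rho(N_A,N_B,c)$ is a centered two-mode Gaussian state with
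$$
\langle\hat a^\dagger\hat a\rangle=N_A,\qquad \langle\hat b^\dagger\hat b\rangle=N_B,\qquad \langle\hat a\hat b\rangle=c\ge0,
$$
and $\langle\hat a^2\rangle=\langle\hat b^2\rangle=\langle\hat a^\dagger\hat b\rangle=0$. It exists and is entangled exactly when [15]
$$
N_AN_B<c^2\le N_AN_B+\min\{N_A,N_B\}. \tag{1}
$$
We call it *quantum limited* if equality holds on the right. We write
$$
N_\pm=\tfrac12|N_A\pm N_B|,\qquad L=N_A+N_B+1 .
$$

A single-mode phase-insensitive Gaussian channel $\mathcal N$ multiplies amplitudes by $\sqrt\eta$ and maps the mean photon number $N$ to $\eta N+\nu$, where $\nu\ge\max\{0,\eta-1\}$. This class consists of the thermal, amplifier, and additive-noise channels. The channel is entanglement breaking exactly when $\nu\ge\eta$. Sending half of a two-mode squeezed vacuum through it gives
$$
\rho_N=\rho\big(N,\ \eta N+\nu,\ \sqrt{\eta N(N+1)}\big).
$$

The squashed entanglement is $E_{\rm sq}(\rho)=\frac12\inf I(A;B|E)$, with the infimum over all extensions of $\rho$. The quantity $E_{\rm sq}(\mathcal N,\hat n,N)$ is the supremum of the output squashed entanglement over inputs with mean photon number at most $N$ [4].

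### B. Entanglement Costs

Let $\Gamma$ denote transposition on Bob's systems in the number basis. Let $\Phi_K$ be a maximally entangled state of Schmidt rank $K$. For Hermitian $X$, define
$$
\|X\|_{\rm sep}=\inf\{\operatorname{Tr}(\sigma_++\sigma_-):X=\sigma_+-\sigma_-,\ \sigma_\pm\ge0\text{ separable}\}.
$$

A bipartite channel $\mathcal P$ is *PPT* if $\Gamma\circ\mathcal P\circ\Gamma$ is completely positive. It is *non-entangling* (NE) if it maps separable states to separable states. The cost $E_C^{\rm PPT}(\rho)$ or $E_C^{\rm NE}(\rho)$ is the infimum of rates $R$ for which channels of that class turn $\Phi_K$, with $K\le e^{nR}$, into $\rho^{\otimes n}$ with vanishing trace-distance error.

A *simulator* $\mathcal P$ takes Alice's $n$ input modes and a shared resource state, and it outputs $n$ modes at Bob. It is PPT under the same condition as above. It is NE if $\mathcal P(\,\cdot\otimes\sigma)$ is entanglement breaking for every separable resource $\sigma$. Its error is half the diamond distance between $\mathcal P(\,\cdot\otimes\Phi_K)$ and $\mathcal N^{\otimes n}$, restricted to inputs with at most $nN$ photons in total. This defines $E_C^{\rm PPT}(\mathcal N,N)$ and $E_C^{\rm NE}(\mathcal N,N)$.

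The following facts are standard [11–13,16]. We include the short proof.

**Lemma 1.**

(a) Let $\sigma$ be produced from $\Phi_K$ by a PPT or NE channel, or by a PPT or NE simulator acting on part of a state held by Alice. Then $\|\sigma^\Gamma\|_1\le2K$.

(b) Let $\mathcal M=\mathcal B_+-\mathcal B_-$ be a channel, where $\mathcal B_\pm$ are entanglement-breaking completely positive maps with $\|\mathcal B_++\mathcal B_-\|_\diamond\le K-1$. Then a simulator that is both PPT and NE implements $\mathcal M$ from $\Phi_K$. In particular, such an operation prepares any state with $\|\sigma\|_{\rm sep}<K-1$.

**Proof.** For (a), use $\|\Phi_K^\Gamma\|_1=K$ in the PPT case. In the NE case, use $\Phi_K=K\sigma_+-(K-1)\sigma_-$ with separable isotropic states $\sigma_\pm$.

For (b), add an entanglement-breaking map to $\mathcal B_++\mathcal B_-$ to obtain $(K-1)\mathcal B$, where $\mathcal B$ is a channel. Both maps $(K-1)\mathcal B\pm\mathcal M$ are entanglement breaking. Set
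$$
\mathcal P(Z\otimes Y)=\operatorname{Tr}[Y\Phi_K]\,\mathcal M(Z)+\operatorname{Tr}[Y(1-\Phi_K)]\,\mathcal B(Z).
$$
This is NE because separable states have overlap at most $1/K$ with $\Phi_K$. The map $\Gamma\circ\mathcal P\circ\Gamma$ measures the swap operator on the resource and then applies the transpose of $[(K\mp1)\mathcal B\pm\mathcal M]/K$. It is therefore completely positive. ∎

## III. Main Results

Let $f(x)=1/(e^x-1)$. For $\omega>0$, define
$$
q(x)=\sum_{j\ge0}\big[f(x+j\omega)-f(\omega-x+j\omega)\big],
$$
$$
v(x)=-q'(x)=\sum_{j\in\mathbb Z}\frac1{4\sinh^2\frac{x+j\omega}2},\qquad
h(x)=\sum_{j\in\mathbb Z}g\big(f(|x+j\omega|)\big).
$$
These are the mean charge, the charge variance, and the entropy of a Bose gas with equally spaced levels.

The function $q$ decreases from $\infty$ to $0$ on $(0,\omega/2]$. Given $N_A,N_B>0$, there are thus unique $0<a<b\le\omega/2$ with
$$
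q(a)=N_+,\qquad q(b)=N_- .
$$
Set
$$
c(\omega)^2=v(a)-v(b),\qquad \mathcal E(\omega)=h(a)-h(b). \tag{2}
$$
Lemma 8 shows that $c(\omega)^2$ increases strictly through the interior of the range (1). For an entangled squeezed thermal state, define
$$
\mathcal E(\rho)=\begin{cases}g(N_+)-g(N_-)&\text{if $\rho$ is quantum limited},\\ \mathcal E(\omega),\text{ where }c(\omega)=c,&\text{otherwise}.\end{cases}
$$

**The the state theorem below is Theorem 2, and the channel theorem is Theorem 3.**

**Theorem 2.** For every entangled two-mode squeezed thermal state $\rho$,
$$
E_C^{\rm PPT}(\rho)=E_C^{\rm NE}(\rho)=E_{\rm sq}(\rho)=\mathcal E(\rho).
$$
At any smaller rate, the preparation error tends to one.

**Theorem 3.** Let $\mathcal N$ be a single-mode phase-insensitive Gaussian channel that is not entanglement breaking, and let $0<N<\infty$. Then the parallel simulation costs of Section II B satisfy
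$$
E_C^{\rm PPT}(\mathcal N,N)=E_C^{\rm NE}(\mathcal N,N)=E_{\rm sq}(\mathcal N,\hat n,N)=\mathcal E(\rho_N).
$$
At any smaller rate, the simulation error tends to one.

**Remark 1.** For the pure-loss channel, the common value is
$$
g\big((1+\eta)N/2\big)-g\big((1-\eta)N/2\big).
$$
Thus the 50-50 squashing beamsplitter of [2] is optimal at every energy, and the resulting bound is an exact simulation cost. For comparison, the two-way capacity is $g(N)-g((1-\eta)N)$ [5,6].

By symmetry, we assume $N_A\le N_B$ in Sections IV–VII.

## IV. A Sequence of Gaussian Extensions

We first recall some classical facts [17]. The function $v$ is the Weierstrass function with periods $\omega$ and $2\pi i$, up to an additive constant. Also, $q(-x)=-1-q(x)$ and $q(\omega-x)=-q(x)$. The odd theta function
$$
\Theta(x)=2\sinh\frac x2\prod_{j\ge1}\frac{(1-e^{x-j\omega})(1-e^{-x-j\omega})}{(1-e^{-j\omega})^2}
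$$
satisfies $\Theta'(0)=1$, $\Theta'/\Theta=q+\frac12$, and $\Theta(x+\omega)=-e^{x+\omega/2}\Theta(x)$. Its addition formula is
$$
v(x)-v(y)=\frac{\Theta(y+x)\Theta(y-x)}{\Theta(x)^2\Theta(y)^2}. \tag{3}
$$

Next, consider a centered Gaussian state of $m$ modes. For each mode, let $\xi_i$ be either its annihilation or its creation operator, and suppose that $\langle\xi_i\xi_j\rangle=0$. Define
$$
G(p)_{ij}=p\langle\xi_i\xi_j^\dagger\rangle+(1-p)\langle\xi_j^\dagger\xi_i\rangle .
$$
The uncertainty relation says exactly that $G(p)\ge0$ on $[0,1]$. The entropy is
$$
H=m+\int_0^1\ln\det G(p)\,dp. \tag{4}
$$
This follows by passing to normal modes and using $\int_0^1\ln(x+p)\,dp=g(x)-1$.

**Proposition 4.** The state $\rho(N_A,N_B,c(\omega))$ has Gaussian extensions of the above form, each with finitely many modes, for which $\frac12I(A;B|E)$ converges to $\mathcal E(\omega)$. Moreover,
$$
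\mathcal E(\omega)=\int_{i\pi}^{i\pi+\omega/2}\ln\frac{v(x)-v(a)}{v(x)-v(b)}\,dq(x). \tag{5}
$$

**Proof.** Define
$$
M(x)=\frac{\Theta(b)}{\Theta(x-b)}\begin{pmatrix}\Theta(x-a)/\Theta(a)&c\,\Theta(x)\\ c\,\Theta(x)&\Theta(x+a)/\Theta(a)\end{pmatrix}.
$$
Equations (2) and (3) give
$$
\det M=\frac{\Theta(x+b)}{\Theta(x-b)},\qquad \frac{M_{11}M_{22}}{\det M}=\frac{v(x)-v(a)}{v(x)-v(b)}. \tag{6}
$$

The matrix $M$ is $2\pi i$-periodic, with simple poles at $b_j=b+j\omega$. Its residues $C_j$ are real and have positive diagonal entries. Since $\det M$ has only simple poles, $\det C_j=0$. Thus $C_j$ is positive semi-definite of rank one.

Under $x\mapsto x+\omega$, the entries of $M$ are multiplied by $e^{b-a}$, $e^b$, and $e^{b+a}$. All three factors lie in $(1,e^\omega)$. As a function of $e^x$, and away from its poles, $M$ therefore vanishes at zero and grows sublinearly. Hence it equals its partial-fraction expansion,
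$$
M(x)=-\sum_jC_jf(b_j-x).
$$
Put $f_j=f(b_j)$. Evaluating $M(0)$ and $M'(0)$ gives
$$
\sum_jC_jf_j=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad
\sum_jC_jf_j(f_j+1)=\begin{pmatrix}N_A&c\\c&N_B+1\end{pmatrix}.
$$
For $\xi=(\hat a,\hat b^\dagger)$, it follows that $G_{AB}(p)=\sum_jC_jf_j(f_j+1-p)$.

Now adjoin one mode for each $|j|\le j_0$. Use its annihilation operator if $j\ge0$ and its creation operator if $j<0$. Give it the diagonal entry $|f_j+p|$, and no correlation with the other added modes. Couple it to $AB$ through a real vector $y_j$ with $y_jy_j^T=f_j^2|f_j+1|C_j$.

As $j_0\to\infty$, the Schur complement of the added modes decreases to
$$
\sum_jC_j\Big[f_j(f_j+1-p)-\frac{f_j^2(f_j+1)}{f_j+p}\Big]=\sum_jC_j\frac{p(1-p)f_j}{f_j+p}=pM(x),
$$
where $e^x=-(1-p)/p$. This matrix is positive, so every finite $j_0$ defines a valid extension.

By (4), (6), and monotone convergence applied to each logarithm,
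$$
I(A;B|E)\longrightarrow\int_0^1\ln\frac{v(x)-v(a)}{v(x)-v(b)}\,dp. \tag{7}
$$
By (3), the ratio in (7) equals $P_a(x)/P_b(x)$, where
$$
P_y(x)=\prod_{j\in\mathbb Z}\frac{\cosh(y+j\omega)-\cosh x}{\cosh(y+j\omega)-1}.
$$
With $m=f(|y+j\omega|)$, the $j$th factor is $(m+p)(m+1-p)/[p(1-p)]$. Its logarithm integrates to $2g(m)$. The limit in (7) is therefore $2\mathcal E(\omega)$.

Finally, write $x=y+i\pi$, so that $|dp|=dy/[4\cosh^2(y/2)]$. The sum of this density over translates by $\omega$ is $q'(y+i\pi)$. The logarithm in (7) is even and $\omega$-periodic in $y$, which gives (5). ∎

## V. Partial Transposition and Photon-Number Sectors

### A. Approximating a State by Means of an Extension

**Lemma 5.** Let $\psi_{ABEF}$ be a vector of norm at most one, and let $Y_{BE}$ and $Z_{BF}$ be bounded operators. Then $X=\operatorname{Tr}_{EF}[Z^\dagger|\psi\rangle\langle\psi|Y]$ satisfies
$$
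\|X^\Gamma\|_1^2\le\|\operatorname{Tr}_BY^\dagger Y\|_\infty\,\|\operatorname{Tr}_BZ^\dagger Z\|_\infty .
$$

**Proof.** Let $W_{AB}$ have finite support in the number basis, and expand everything in the basis of $B$. The blocks of $Y$, $W$, and $Z$ act on different systems, so
$$
\operatorname{Tr}[WX]=\sum_{ijkl}\langle Z_{lk}\psi_i|W_{jk}|Y_{ij}\psi_l\rangle=\langle\phi'|1\otimes W^\Gamma|\phi\rangle .
$$
Here $\phi=\sum|i,l\rangle|j\rangle Y_{ij}\psi_l$ and $\phi'=\sum|i,l\rangle|k\rangle Z_{lk}\psi_i$. Their squared norms are the expectations of $\operatorname{Tr}_BY^\dagger Y$ and $\operatorname{Tr}_BZ^\dagger Z$ in $\psi$. ∎

**Lemma 6.** Let $\rho$ be a squeezed thermal state, and suppose that $R>\frac12I(A;B|E)$ for some extension. Then there are Hermitian operators $X_n$ with
$$
\|X_n\|_1\le1,\qquad\|X_n^\Gamma\|_1\le e^{nR},\qquad\|X_n-\rho^{\otimes n}\|_1\to0 .
$$
The convergence is exponential if the extension is Gaussian with finitely many modes.

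**Proof.** We may assume that all marginals of a purification $\psi_{ABEF}$ have finite entropy. This is automatic for a finite-mode Gaussian extension. Otherwise, apply truncation channels to $E$. Data processing and lower semicontinuity show that the finite quantities $I(A;E)$ and $I(A;BE)$ converge under this truncation.

Let $P_{BE}$ project onto the eigenvalues of $\rho_{BE}^{\otimes n}$ that are at least $e^{-n(H(BE)+\delta)}$. Let $Q_E$ project onto the eigenvalues of $\rho_E^{\otimes n}$ that are at most $e^{-n(H(E)-\delta)}$. For $Y=P_{BE}Q_E$,
$$
\operatorname{Tr}_BY^\dagger Y\le e^{n(H(B|E)+2\delta)}.
$$
Define $Z$ in the same way with $F$ in place of $E$.

Apply Lemma 5 to $\psi^{\otimes n}$ and take the Hermitian part. The norm bounds follow from $H(B|E)+H(B|F)=I(A;B|E)$. Convergence follows from the law of large numbers, and from the Chernoff bound in the Gaussian case. ∎

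The operators $X_n$ need not be positive. Most of the work below goes into making them positive at no cost in rate.

### B. Sectors and Polynomials

As in [5,7], we use the action of $U(n)$ that rotates Alice's modes by $U$ and Bob's by $\bar U$. We call an operator *invariant* if it commutes with this action. The state $\rho^{\otimes n}$ is invariant. Averaging over the action and applying local projections do not increase any of our norms.

Let $\mathcal H_{kl}$ be the sector with $k$ photons at Alice and $l\ge k$ photons at Bob. Put
$$
T=\sum_i\hat a_i\hat b_i,\qquad\Lambda=n+k+l,\qquad d_k=\binom{n+k-1}{k}.
$$
The standard harmonic decomposition [18] is
$$
\mathcal H_{kl}=\bigoplus_{s=0}^k(T^\dagger)^s\mathcal K_{k-s,l-s},\qquad\mathcal K_{uu'}=\mathcal H_{uu'}\cap\ker T .
$$
For $n\ge2$, the spaces $\mathcal K_{uu'}$ are inequivalent irreducible representations of dimension $d_ud_{u'}-d_{u-1}d_{u'-1}$. Let $P_s$ project onto the $s$th summand. We call $w_s=\operatorname{Tr}[XP_s]$ the *weights* of $X$. An invariant operator on $\mathcal H_{kl}$ is determined by its weights, and it is positive exactly when they are nonnegative.

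The commutation relations show that $(T^\dagger)^mT^m/m!^2$ has eigenvalue $\binom sm\binom{\Lambda-s-1}m$ on $P_s$. Define
$$
p_s(r)=\sum_m\binom sm\binom{\Lambda-s-1}mr^m,\qquad F_X(r)=\sum_{s=0}^kw_sp_s(r).
$$
In terms of Jacobi polynomials, $p_s(r)=(1-r)^sP_s^{(0,\Lambda-2s-1)}\big(\frac{1+r}{1-r}\big)$. Rodrigues' formula gives
$$
\int_{-\infty}^0p_sp_{s'}(1-r)^{-\Lambda}dr=\frac{\delta_{ss'}}{\Lambda-2s-1}. \tag{8}
$$

**Lemma 7.**

(a) For $r\le0$, we have $|p_s(r)|\le(1-r)^{\Lambda/2}$ and
$$
|F_X(r)|\le\min\big\{(1-r)^{\Lambda/2}\|X\|_1,\ (1-r)^{(k+l)/2}\|X^\Gamma\|_1\big\}.
$$

(b) If $X$ is Hermitian, invariant, and supported on $O(n)$ photons, then $\|X\|_{\rm sep}\le e^{o(n)}\|X^\Gamma\|_1$. If it is supported on a single such sector, then
$$
\|X\|_{\rm sep}\le e^{o(n)}\sup_{r\le0}(1-r)^{-(k+l)/2}|F_X(r)|.
$$

**Proof.** Let $S=e^{\theta(T^\dagger-T)}$ and $r=-\sinh^2\theta$. Normal ordering gives
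$$
S=e^{T^\dagger\tanh\theta}(\cosh\theta)^{-(\hat N_A+\hat N_B+n)}e^{-T\tanh\theta}.
$$
The compression of $S$ to $\mathcal H_{kl}$ is thus $(1-r)^{-\Lambda/2}\sum_sp_s(r)P_s$. The same formula shows that $S^\Gamma$ is $(1-r)^{-n/2}$ times a beamsplitter unitary of transmissivity $1/(1-r)$. This proves (a).

For (b), let $\hat U$ apply the passive transformation $U\in U(2)$ to every pair of modes. Under $U(2)\times U(n)$, Fock space decomposes as $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$, with $\lambda_1\ge\lambda_2\ge0$ [18]. Invariance means that $X^\Gamma$ is a combination of polynomially many operators
$$
O^\lambda_{ij}=|i\rangle\langle j|\otimes1/\dim\mathcal W_\lambda .
$$
By Schur orthogonality, the coefficients are at most $\dim\mathcal V_\lambda\,\sup_U|\operatorname{Tr}X^\Gamma\hat U|$ in modulus.

Let $\tau$ be a product of thermal states with $\lambda_1/n$ photons per mode at Alice and $\lambda_2/n$ at Bob. It gives probability $e^{-o(n)}$ to $\mathcal H_{\lambda_1\lambda_2}$. The highest-weight subspace occupies the fraction
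$$
1-\frac{d_{\lambda_1+1}d_{\lambda_2-1}}{d_{\lambda_1}d_{\lambda_2}}=\frac{(n-1)(\lambda_1-\lambda_2+1)}{(\lambda_1+1)(n+\lambda_2-1)}=e^{-o(n)}
$$
of this sector.

Multiply $\tau$ on both sides by matrix units, and write these as integrals over $U(2)$. This expresses $O^\lambda_{ij}$ as an integral of $\hat U\tau\hat U'$ against a complex measure of total variation $e^{o(n)}$. Each $\hat U\tau\hat U'$ is an average of operators $|\alpha\rangle\langle\alpha'|\otimes|\beta\rangle\langle\beta'|$ built from coherent states. Splitting each factor into its real and imaginary parts gives
$$
\|X\|_{\rm sep}\le e^{o(n)}\sup_U|\operatorname{Tr}X^\Gamma\hat U|.
$$
This proves the first claim. On a single sector, local phases do not change the modulus of the trace, and the calculation in (a) gives the second claim. ∎

## VI. An Extremal Problem for Polynomials

Lemma 7 turns our two norm constraints into a weighted bound on a polynomial. We solve the resulting problem by potential theory [19]. Unless stated otherwise, $0<N_A<N_B$ in this section.

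### A. The Extremal Function

The map
$$
r(x)=\frac{c(\omega)^2}{v(x)-v(b)}
$$
takes the rectangle $0<\operatorname{Re}x<\omega/2$, $0<\operatorname{Im}x<\pi$ conformally onto the upper half-plane. It sends $0,a,b$ to $0,1,\infty$. We regard $q$ as a function of $r$. As $r$ decreases from $0$ to $-\infty$, it passes through four intervals:

| Interval | Position of $x$ | Behavior of $q$ |
|---|---|---|
| $\Sigma_0$ | from $0$ to $i\pi$ | $\operatorname{Re}q=-\frac12$, $\operatorname{Im}q\le0$ |
| gap | from $i\pi$ to $i\pi+\omega/2$ | real, increasing from $-\frac12$ to $0$ |
| $\Sigma_1$ | from $i\pi+\omega/2$ to $\omega/2$ | $\operatorname{Re}q=0$, $\operatorname{Im}q\le0$ |
| remainder | from $\omega/2$ to $b$ | real, increasing from $0$ to $N_-$ |

The sign of $\operatorname{Im}q$ follows term by term from its series. It is strict in the interiors of $\Sigma_0$ and $\Sigma_1$.

The function $(q-N_+)/(1-r)$ extends analytically off $\Sigma=\Sigma_0\cup\Sigma_1$. It has nonpositive imaginary part on the upper side of $\Sigma$. It behaves as $N_A/r$ at infinity and as $c(\omega)/\sqrt r$ at zero. It is therefore the Cauchy transform of a positive measure $\mu_\omega$ on $\Sigma$ of mass $N_A$. Define the continuous potential
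$$
V_\omega(r)=\operatorname{Re}\int_0^r\frac{q-N_+}{1-r'}dr'=\int\ln|1-r/y|\,d\mu_\omega(y).
$$

On the negative axis,
$$
d\big[V_\omega-N_+\ln(1-r)\big]=-\operatorname{Re}q\ d\ln(1-r).
$$
Use the table, integrate by parts across the gap, and apply (5). The result is
$$
V_\omega(r)\le\min\big\{\tfrac L2\ln(1-r),\ \mathcal E(\omega)+N_+\ln(1-r)\big\}\quad(r\le0), \tag{9}
$$
with equality on $\Sigma$. The table also shows that $V_\omega-\frac L2\ln(1-r)$ is nonincreasing as $r$ moves toward $-\infty$.

**Lemma 8.** For $0<N_A\le N_B$, the function $c(\omega)^2$ increases strictly from $N_AN_B$ to $N_A(N_B+1)$, and $\mathcal E(\omega)\to g(N_+)-g(N_-)$ as $\omega\to\infty$. If $N_A<N_B$ and $\omega'<\omega$, then $\mathcal E(\omega')<\mathcal E(\omega)$, and $V_\omega-V_{\omega'}>0$ on $(0,\infty]$.

**Proof.** The limits as $\omega\to\infty$ follow from the defining series. As $\omega\to0$, Jacobi's imaginary transformation gives
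$$
q(x)=\frac x\omega-\frac12+\frac\pi\omega\cot\frac{\pi x}\omega+o(1),
$$
and this expansion may be differentiated. Hence $c(\omega)^2\to N_+^2-N_-^2=N_AN_B$.

Let $N_A<N_B$. If $\mathcal E(\omega')\le\mathcal E(\omega)$, then (9) and the maximum principle off $\operatorname{supp}\mu_\omega$ give $V_{\omega'}\le V_\omega$. Since $V_\omega(r)\sim2c(\omega)\sqrt r$ as $r\downarrow0$, we also get $c(\omega')\le c(\omega)$.

Equal values of $\mathcal E$ thus give equal potentials and equal sets $\Sigma$. The cross-ratio of the four endpoints of $\Sigma$ determines $\omega$. So $\mathcal E$ is injective, and by continuity it is strictly monotone. The limits of $c$ show that it increases.

The function $c$ is nondecreasing, real analytic, and nonconstant, so it increases strictly. A limit extends this argument to $N_A=N_B$. The strict inequality between the potentials follows from the strong maximum principle. ∎

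In particular, $\mathcal E(\rho)$ is continuous on the entangled states that are not quantum limited.

### B. The Size and Sign of the Weights

From now on, $k/n\to N_A$, $l/n\to N_B$, and $s/n\to t\in[0,N_A]$. Estimates proved for all such sequences are uniform on compact ranges of $t$. Put $c_t=\sqrt{t(L-t)}$, and define $t_\omega<N_A$ by $c_{t_\omega}=c(\omega)$.

We use the classical asymptotics of Jacobi polynomials with varying parameters [19,20]. For $t>0$, set
$$
J=L-2t,\qquad\beta=4c_t^2/J^2,\qquad\zeta(r)=J\sqrt{1+\beta/r}.
$$
The zeros of $p_s$ lie in $[-\beta-o(1),0]$. Locally uniformly off $[-\beta,0]$,
$$
\frac1n\ln|p_s(r)|\to U_t(r)=\operatorname{Re}\int_0^r\frac{\zeta-L}{2(1-r')}dr'. \tag{10}
$$
Define $\kappa_\omega(t)=0$ for $t\le t_\omega$, and
$$
\kappa_\omega(t)=\sup_{r>0}\,[U_t(r)-V_\omega(r)]\qquad\text{for }t>t_\omega .
$$

**Lemma 9.** The function $\kappa_\omega$ is continuous, and it is positive for $t>t_\omega$. As $t\downarrow t_\omega$, it is $o(t-t_\omega)$, locally uniformly in $\omega$. Moreover:

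(a) If $\|X\|_1\le e^{o(n)}$ and $\|X^\Gamma\|_1\le e^{n\mathcal E(\omega)+o(n)}$, then $|w_s|\le e^{-n\kappa_\omega(t)+o(n)}$.

(b) There is an invariant Hermitian operator $Z_\omega$ on $\mathcal H_{kl}$ with $\|Z_\omega\|_1\le e^{o(n)}$ and $\|Z_\omega\|_{\rm sep}\le e^{n\mathcal E(\omega)+o(n)}$. For $t>t_\omega$ and large $n$, its weights are *positive* and equal to $e^{-n\kappa_\omega(t)+o(n)}$.

**Proof.** *Step 1: a contour.* Let $\Psi$ be analytic in the upper half-plane and real on $r>0$, with $\operatorname{Re}\Psi=V_\omega-U_t$. Define
$$
\Xi(r)=\sqrt{r(r+\beta)}\,\Psi'(r)=\frac{r\,\zeta\,(2q+1-\zeta)}{2J(1-r)}.
$$
This function is bounded and continuous on the closed half-plane, with
$$
\Xi(0)=2c_t(c(\omega)-c_t)/J,\qquad\Xi(\infty)=N_A-t .
$$

We check the sign of $\operatorname{Im}\Xi$ on the real axis.

- For $r>0$, the function $\Xi$ is real.
- For $-\beta<r<0$, we have $\zeta=-i|\zeta|$ and $\operatorname{Re}(2q+1)\ge0$, so $\operatorname{Im}\Xi\ge0$.
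- For $r<-\beta$, we have $\zeta>0$ and $\operatorname{Im}q\le0$, so again $\operatorname{Im}\Xi\ge0$.

The inequality is strict somewhere on $\Sigma_1$. Hence $\operatorname{Im}\Xi>0$ in the half-plane, and $\Xi'>0$ on the positive axis.

Consider the ellipses $r=\beta\sinh^2(\alpha+i\varphi)$ with fixed $\alpha>0$. Along their upper halves,
$$
\partial_\varphi\operatorname{Re}\Psi=-2\operatorname{Im}\Xi<0 .
$$
On each ellipse, $\operatorname{Re}\Psi$ therefore has a unique maximum, at the positive real point.

For $t_\omega<t<N_A$, the function $\Xi$ has one positive zero $r_t$. At this point $\Psi(r_t)=-\kappa_\omega(t)<0$ and $\Psi''(r_t)>0$. For $t=N_A$, the minimum is at $r_t=\infty$, and
$$
\Psi(r)=-\kappa_\omega(N_A)+A/r+O(r^{-2})
$$
for some $A>0$. Continuity of $\kappa_\omega$ follows.

At $t=t_\omega$, we have $\Xi>0$ on the positive axis, so $V_\omega\ge U_{t_\omega}$ there. This also implies that $r_t\to0$ as $t\downarrow t_\omega$, locally uniformly in $\omega$. Hence
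$$
\kappa_\omega(t)\le U_t(r_t)-U_{t_\omega}(r_t)=O\big((t-t_\omega)\sqrt{r_t}\big)=o(t-t_\omega).
$$

*Step 2: proof of (a).* We may assume $t>t_\omega$. By Lemma 7(a) and the equality case of (9), $F=F_X$ satisfies $|F|\le e^{nV_\omega+o(n)}$ on $\Sigma$. Its degree is at most $nN_A+o(n)$. The maximum principle extends the bound to the whole plane:
$$
|F(r)|\le e^{nV_\omega(r)}(2+|r|)^{o(n)}. \tag{11}
$$

Introduce the probability measure $d\varrho=(\Lambda-2s-1)p_s^2(1-y)^{-\Lambda}dy$ on $y<0$, and its Cauchy transform $\chi(r)=\int d\varrho(y)/(r-y)$. The density of $\varrho$ is at most $\Lambda$. By (10), it decays exponentially to the left of $-\beta$.

By (8), $w_s$ is the $\varrho$-average of the polynomial quotient of $F$ by $p_s$. Apply Cauchy's formula on one of the ellipses, with left endpoint $y_*$:
$$
w_s=\frac1{2\pi i}\oint\frac F{p_s}\chi\,dr+\int_{y<y_*}\frac F{p_s}\,d\varrho. \tag{12}
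$$
The singularity of $\chi$ at $y_*$ is harmless, since $\oint|\chi||dr|=O(\Lambda)$.

To bound the last term, use Lemma 7(a), the bound (11), and the monotonicity stated after (9). Its modulus is at most
$$
e^{n[V_\omega(y_*)-\frac L2\ln(1-y_*)]+o(n)}\le e^{n\operatorname{Re}\Psi(y_*)+o(n)}.
$$
Optimizing over ellipses and using Step 1 proves (a).

*Step 3: proof of (b).* Choose a real polynomial $F$ of degree $k$ whose zeros are the quantiles of $\mu_\omega/N_A$. Give it the positive leading coefficient $\exp(-n\int\ln|y|\,d\mu_\omega)$. Then $\frac1n\ln|F|\to V_\omega$ locally uniformly off $\Sigma$. Since $V_\omega$ is continuous, the principle of descent [19] gives (11).

Let $Z_\omega$ be the invariant operator with this polynomial. Equations (8), (9), and (11) bound all its weights by $e^{o(n)}$. Lemma 7(b) gives the claimed bound on $\|Z_\omega\|_{\rm sep}$.

Suppose that $t_\omega<t<N_A$. Near $r_t$, the analytic functions $\frac1n\ln(F/p_s)$ converge uniformly to $\Psi$, and they are real on the real axis. They thus have real critical points $r^{(n)}\to r_t$. Use the ellipse through $r^{(n)}$ in (12). By Steps 1 and 2, everything outside a neighborhood of $r_t$ is exponentially smaller than the contribution from that neighborhood. Laplace's method gives
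$$
w_s=(1+o(1))\,\frac{F(r^{(n)})}{p_s(r^{(n)})}\,\frac{\chi(r^{(n)})}{\sqrt{2\pi n\Psi''(r_t)}} .
$$
This is positive and has the stated exponent.

Finally, suppose that $t=N_A$, and put $j=k-s=o(n)$. For large $|r|$,
$$
F/p_s=D_nr^j\exp\big[n(A_n/r+O(r^{-2}))\big],
$$
where $A_n\to A$ and $0<D_n=e^{-n\kappa_\omega(N_A)+o(n)}$. If $j=0$, then $w_s=D_n$. Otherwise, use the circle $r=nz/j$, $|z|=A$, in (12). The last term is negligible because $y_*\to-\infty$. The contour integral has phase $j(\ln z+A/z+o(1))$ and prefactor $D_n(n/j)^j$. For fixed $j$, the rescaled integral tends to $(jA)^j/j!$. For $j\to\infty$, Laplace's method applies at $z=A$. In both cases $w_s=D_ne^{o(n)}>0$. ∎

### C. A Positive Majorant

The operator $Z_\omega$ may have negative weights at $t\le t_\omega$. We remove them by adding operators with smaller values of $\omega$.

**Proposition 10.** For every $\varepsilon>0$ and all large $n$, there is a positive invariant operator $Y$ on $\mathcal H_{kl}$ with
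$$
w_s\ge e^{-n\kappa_\omega(s/n)}\ \text{ for all }s,\qquad\operatorname{Tr}Y\le e^{n\varepsilon},\qquad\|Y\|_{\rm sep}\le e^{n(\mathcal E(\omega)+\varepsilon)}.
$$

**Proof.** Define $t_{\rm sep}<t_\omega$ by $c_{t_{\rm sep}}^2=N_AN_B$. For $t\le t_{\rm sep}$, the state $\rho(N_A,N_B,c_t)^{\otimes n}$ is separable. By normal ordering, its weights have the form
$$
z_0^nz_1^kz_2^l\,p_s(z_3)\dim\mathcal K_{k-s,l-s},
$$
with $z_0,z_1,z_2>0$ and $z_3\ge0$. By Stirling's formula, their exponential rate is continuous in $(k,l,s)/n$.

This rate vanishes at $(N_A,N_B,t)$. Indeed, the photon numbers concentrate at their means, and $T^\dagger T/n^2$, whose eigenvalues are $s(\Lambda-s-1)/n^2$, concentrates at $c_t^2$.

Compress finitely many of these states to $\mathcal H_{kl}$, add them, and rescale. By compactness, we obtain $\delta>0$ and a separable invariant operator $Y_0$ with trace at most $e^{n\varepsilon}$ and weights at least one for $s/n\le t_{\rm sep}+2\delta$. We may assume $t_{\rm sep}+\delta<t_\omega$.

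Choose a grid $t_i=t_\omega-id$, for $0\le i\le m$, with $t_m=t_{\rm sep}+\delta$ and $d<\delta$. Let $\omega_i$ satisfy $t_{\omega_i}=t_i$. By Lemma 9, we can take $d$ so small that $\kappa_{\omega_i}\le\varepsilon d/2$ on $[t_i,t_i+2d]$ for every $i$. Set
$$
Y=\sum_{i=0}^me^{2(i+1)n\varepsilon d}Z_{\omega_i}+e^{2(m+2)n\varepsilon d}Y_0 .
$$

There are three cases.

- If $s/n\ge t_0+d$, every term has nonnegative weight, and the term $i=0$ gives the required bound.
- If $s/n\in[t_i+d,t_i+2d]$ with $i\ge1$, the terms with index at least $i$ are positive. Term $i$ contributes at least $e^{(2i+1)n\varepsilon d}$, while the earlier terms contribute at most $e^{2in\varepsilon d+o(n)}$ in modulus.
- If $s/n\le t_m+d$, the term containing $Y_0$ dominates.

Since $md\le N_A$, all the coefficients are $e^{O(\varepsilon)n}$. Also, $\mathcal E(\omega_i)\le\mathcal E(\omega)$. Rescaling $\varepsilon$ completes the proof. ∎

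## VII. Entanglement Cost Equals Squashed Entanglement for Squeezed Thermal States

### A. Lower Bounds

Suppose first that $N_A<N_B$ and $c=c(\omega)$. As in the preceding proof, $\rho^{\otimes n}$ is concentrated on sectors with $(k,l,s)/n\to(N_A,N_B,t_\omega)$. Let $Q_n$ project onto such a typical set of sectors.

Let $R<\mathcal E(\omega)$, and choose $\omega'<\omega$ with $R<\mathcal E(\omega')$. Since $\kappa_{\omega'}(t_\omega)>0$, Lemma 9(a) shows that
$$
\|X_n\|_1\le1,\quad\|X_n^\Gamma\|_1\le2e^{nR}\quad\Longrightarrow\quad\operatorname{Tr}[Q_nX_n]\to0 . \tag{13}
$$

By Lemma 1(a), this applies to the output of every PPT or NE protocol of rate $R$. The error of such a protocol therefore tends to one. If $E_{\rm sq}(\rho)<R$, then Lemma 6 would contradict (13). Hence $E_{\rm sq}(\rho)\ge\mathcal E(\omega)$.

The remaining states can be mapped to the case just treated by local channels. Adding a little noise to $B$ makes $N_A<N_B$. Mixing $B$ with a thermal mode of equal energy lowers $c$ without changing the marginals. The lower bounds then follow from local monotonicity and Lemma 8.

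### B. Achievability

We prove a version with exponentially small error, which is needed for channels. Let $\Pi$ project Alice's and Bob's total photon numbers onto intervals of length at most $n^{3/4}$, located at $nN_A+o(n)$ and $nN_B+o(n)$.

**Proposition 11.** Let $\rho$ be an entangled squeezed thermal state that is quantum limited or has $N_A\ne N_B$, and let $R>\mathcal E(\rho)$. For some $\gamma>0$ and all large $n$, there is a positive invariant operator $\sigma_n=\Pi\sigma_n\Pi$ with
$$
\|\sigma_n\|_{\rm sep}\le e^{nR},\qquad\|\sigma_n-\Pi\rho^{\otimes n}\Pi\|_1\le e^{-\gamma n}.
$$

**Proof.** Suppose that $c=c(\omega)$ and $N_A<N_B$. Choose $\omega<\omega'<\omega''$ with $\mathcal E(\omega'')<R$. Apply Proposition 4 and Lemma 6, average over $U(n)$, and project with $\Pi$. This gives an invariant Hermitian operator $X$ with
$$
\|X\|_1\le1,\qquad\|X^\Gamma\|_1\le e^{n\mathcal E(\omega')},\qquad\|X-\Pi\rho^{\otimes n}\Pi\|_1\le e^{-\gamma_1n}
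$$
for some $\gamma_1>0$.

The operator $X$ is a direct sum of blocks $X^{uu'}\otimes1/\dim\mathcal K_{uu'}$. The matrix $X^{uu'}$ is indexed by $s$, and $s/n$ varies by only $o(1)$ within a block. We claim that every matrix entry satisfies
$$
|X^{uu'}_{s+m,s}|\le e^{-n\kappa_{\omega'}(s/n)+o(n)}. \tag{14}
$$
For $m=0$, this is Lemma 9(a). For $0<m\le n^{3/4}$, apply that lemma to $T^mX$. On the relevant sectors, $T$ is a sum of $n$ product operators of norm $O(n)$, so both norms grow by at most $O(n^2)^m=e^{o(n)}$. The nonzero singular values of $T$ are at least one, so the weights of $T^mX$ bound the entries in (14).

Choose $t_*>t_{\omega''}$ such that $\kappa_{\omega''}<\gamma_1/2$ on $[0,t_*]$. For $t\ge t_*$, the maximizer $r_t$ in the definition of $\kappa_{\omega''}$ is bounded away from zero. By Lemma 8, there is thus $\gamma_2>0$ with
$$
\kappa_{\omega'}(t)\ge\kappa_{\omega''}(t)+\gamma_2\qquad(t\ge t_*). \tag{15}
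$$

Let $Y$ be the sum, over the sectors in $\Pi$, of the majorants from Proposition 10 with parameter $\omega''$. Put $\gamma_3=\frac12\min\{\gamma_1,\gamma_2\}$ and
$$
\sigma_n=X+e^{-\gamma_3n}Y .
$$
On blocks with $s/n\le t_*$, the added term dominates $X-\Pi\rho^{\otimes n}\Pi$. On all other blocks, it dominates $X$ itself, by (14) and (15). Hence $\sigma_n\ge0$. For small enough $\varepsilon$ in Proposition 10, the error is exponentially small, and Lemma 7(b) gives $\|\sigma_n\|_{\rm sep}\le e^{nR}$.

Now suppose that $\rho$ is quantum limited. It has a purification obtained from a two-mode squeezed vacuum by keeping one arm as $B$ and splitting the other into modes $A,E,F$ with mean photon numbers $N_A,N_-,N_-$. This extension has
$$
\tfrac12I(A;B|E)=g(N_+)-g(N_-). \tag{16}
$$

Project $n$ copies of the purification with $\Pi$, and restrict the photon numbers of $E$ and $F$ to $n(N_-\pm\delta)$. The latter restriction changes the vector by an exponentially small amount. Let $\sigma_n$ be its marginal on $AB$.

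With $k$ photons in $A^n$ and $e$ photons in $E^n$, the vector lies in $\mathrm{Sym}^{k+e}\subset\mathrm{Sym}^k\otimes\mathrm{Sym}^e$. By Schur's lemma, tracing $A^n$ out of the projector onto this subspace gives $d_{k+e}/d_e$ times the identity. The same holds for $F$. Apply Lemma 5, with $A$ and $B$ exchanged, to the sums of these projectors. This gives
$$
\tfrac1n\ln\|\sigma_n^\Gamma\|_1\le g(N_+)-g(N_-)+o_\delta(1)+o(1),
$$
where $o_\delta(1)$ vanishes with $\delta$. Lemma 7(b) completes the proof. ∎

**Proof of Theorem 2.** The lower bounds and the strong converse were proved in Section VII A. Proposition 4 and (16) give $E_{\rm sq}(\rho)\le\mathcal E(\rho)$.

For the costs, take intervals of length $n^{3/4}$ centered at the mean photon numbers. Normalize $\sigma_n$ and apply Lemma 1(b).

The only case left is $N_A=N_B$ with $\rho$ not quantum limited. Such a state is obtained from $\rho(N_A-\delta,N_B,c)$ by adding local noise. Letting $\delta\to0$ finishes the proof. ∎

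## VIII. Energy-Constrained Simulation of Gaussian Channels

**Proof of Theorem 3.** *The squashed entanglement.* Theorem 2 gives $E_{\rm sq}(\mathcal N,\hat n,N)\ge\mathcal E(\rho_N)$.

For the reverse inequality, take one of our Gaussian extensions of $\rho_N$ and a phase-invariant Gaussian purification of it. The reference mode has a faithful thermal marginal. The purification therefore arises from a Gaussian isometry into $BEF$ that extends $\mathcal N$ and is covariant under phase rotations and displacements.

For any such isometry, a thermal input maximizes $H(B|E)+H(B|F)$ among all inputs with mean photon number at most $N$ [4, Theorem 5 and Remark 2]. Taking the limit over our extensions gives
$$
E_{\rm sq}(\mathcal N,\hat n,N)=\mathcal E(\rho_N).
$$
In particular, $\mathcal E(\rho_N)$ is nondecreasing in $N$. It is also continuous.

*The converse.* Feed the simulator halves of $n$ two-mode squeezed vacua with mean photon number $N-\delta$, projected onto at most $nN$ photons. The projection has a vanishing effect. By Lemma 1(a) and Section VII A, the error tends to one at any rate below $\mathcal E(\rho_{N-\delta})$. Now let $\delta\to0$.

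*Achievability on a photon-number interval.* The identity channel is simulated by teleportation at rate $g(N)=\mathcal E(\rho_N)$, so we exclude it. Fix $R>\mathcal E(\rho_N)$.

Let $\mathcal I\subset[0,nN]$ be an interval of length at most $\lceil n^{2/3}\rceil$. We claim that, on inputs with photon number in $\mathcal I$, there is a channel $\mathcal M_{\mathcal I}=\mathcal B_+-\mathcal B_-$ with error $o(1)$ and $\|\mathcal B_++\mathcal B_-\|_\diamond\le e^{nR}$. Here $\mathcal B_\pm$ are entanglement breaking, and the error is uniform in $\mathcal I$. By passing to subsequences, it suffices to treat the case $\mathcal I/n\to N'\in[0,N]$.

If $N'=0$, the input space has dimension $e^{o(n)}$. The isotropic decomposition in Lemma 1(a), read as a decomposition of the identity channel, gives the claim.

If $N'>0$, apply Proposition 11 to $\rho_{N'}$ with a rate slightly below $R$. Use $\mathcal I$ as Alice's interval, and give Bob an interval of length $n^{3/4}$ centered at the corresponding mean output number. The output number has variance $O(n)$ in each input sector, so it falls in this interval with probability $1-o(1)$. If $\rho_{N'}$ has equal marginals and is not quantum limited, first simulate a channel with slightly smaller $\nu$ and then let Bob add noise.

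Conjugate $\sigma_n$ by the inverse square root of Alice's thermal marginal. The result is the Choi operator of a completely positive map. Each sector in $\mathcal I$ is irreducible and has thermal probability $e^{-o(n)}$. By Schur's lemma, trace-norm bounds on invariant operators therefore become diamond-norm bounds at the price of a factor $e^{o(n)}$.

Apply this observation to the error in Proposition 11 and to the two separable parts of $\sigma_n$, which can be chosen invariant. The resulting map approximates $\mathcal N^{\otimes n}$ and has the required decomposition. An input filter of the form $1+o(1)$ makes it trace preserving. This proves the claim.

*Joining the intervals.* Alice partitions the photon numbers into intervals of length $\lceil n^{2/3}\rceil$, with a uniformly random offset. She measures which interval contains her input and applies $\mathcal M_{\mathcal I}$. It remains to show that this measurement has a vanishing effect on the output of $\mathcal N^{\otimes n}$.

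Write $\mathcal N$ as a pure-loss channel followed by a pure amplifier. Counting photons in the environment of the first nontrivial stage gives an estimate of the input number $k$ with mean square error $O(n)$. Let $Q_{\mathcal I}$ project onto estimates in $\mathcal I$, let $\Pi_{\mathcal I}$ project onto input numbers in $\mathcal I$, and let $W$ be the channel isometry. For a pure input $\psi$, including a reference system, compare
$$
\sum_{\mathcal I}|\mathcal I\rangle\,Q_{\mathcal I}W\psi\qquad\text{and}\qquad\sum_{\mathcal I}|\mathcal I\rangle\,W\Pi_{\mathcal I}\psi .
$$
These vectors purify the outputs without and with Alice's measurement, respectively.

The operators $W^\dagger Q_{\mathcal I}W$ are diagonal in $k$. The overlap of the two vectors is thus the probability that the estimate lies in the correct interval. Averaged over the offset, this probability is $1-O(n^{-1/6})$, uniformly in $\psi$. Lemma 1(b) now completes the proof. ∎

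## IX. Conclusion

We determined the vanishing-error PPT and non-entangling costs of all entangled two-mode squeezed thermal states. We also determined them for parallel simulation of single-mode phase-insensitive Gaussian channels under a total photon-number cap. In both settings, the costs equal the squashed entanglement. For these channels, the quantity used in [2–4] to bound capacities is thus an exact operational rate, and Proposition 4 gives extensions that approach its value.

Several questions remain. Our formula does not cover multimode states or two-mode states without phase symmetry. Lemma 7(b) suggests that the two costs may agree for all phase-insensitive Gaussian states, but we do not know whether they still equal the squashed entanglement. We have not treated sequential channel simulation. The two-way capacities of the thermal channel are also not determined by our results.
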